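# Large-sample properties of logistic regression with covariates missing at random in many sparse cells

Claude

*Autonomous unpublished manuscript*

## Abstract

We study logistic regression with discrete covariates missing at random (MAR). The selection probabilities and the covariate distribution may depend arbitrarily on a surrogate with $K$ values, and $K$ may exceed the sample size $n$. We determine how many cells any method can tolerate.

If missingness depends only on variables that are always observed, the minimax rate is $n^{-1/2}+K^{1/2}/n$. For monotone missingness in $k$ stages it is $n^{-1/2}\max(1,K/n)^{k-1/2}$. An explicit estimator attains these rates, is asymptotically normal, and has a consistent variance estimator. A one-step update is efficient whenever $K=o(n)$.

For every family of MAR patterns there is an integer $D$ such that consistent estimation is possible exactly when $K=o(n^{D/(D-1)})$. When two covariates are missing separately, each depending on the other, root-$n$ estimation breaks down at $K\asymp n/\log n$. Beyond that order, no estimator improves on the exponent of $n^{-1/4}$. The cause is a set of solutions of the likelihood equations that have negative entries.

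## 1 Introduction

Incomplete covariates are common in surveys and medical studies, and most analyses assume that they are MAR (Rubin, 1976). This assumption is usually made plausible by conditioning on many auxiliary variables. Cross-classifying those variables produces a table in which most cells hold few records.

Several methods for logistic regression avoid modelling both the missingness and the covariates. Robins et al. (1994) developed the general efficiency theory. Wang et al. (1997) weighted by nonparametric estimates of the selection probabilities, and Wang et al. (2002) introduced a joint conditional likelihood. Lee et al. (2023) proposed two multiple imputation (MI) methods that draw donors from the recipient's cell. Tran et al. (2023) studied their limiting distributions and variances for covariates missing separately or simultaneously. More recently, Ray Choudhury et al. (2026) treated covariates missing completely at random with unknown distribution, and Zou et al. (2026) studied nonparametric likelihood estimation under nonmonotone MAR. None of these analyses covers cells that stay small as $n$ grows.

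What is known about small cells is mostly discouraging. Robins and Ritov (1997) showed that a mean cannot be estimated uniformly well when unknown selection probabilities vary freely with a continuous variable. For an average treatment effect with $K$ cells, Zeng et al. (2024) proved a minimax lower bound of order $K^2/(n\log n)^2+1/n$, which leaves no room beyond $K\asymp n\log n$. Methods for matched studies allow many strata, but they model the covariates or the missingness (Satten and Carroll, 2000; Rathouz, 2003).

We show that regression coefficients behave differently from means. They can always be estimated with polynomially more cells than observations, and the exponent depends on the mechanism of missingness. Under the mechanism of Tran et al. (2023), the limit is $n^2$ cells.

Several of our tools are borrowed.

- The first estimating equation is a pairwise conditional score of Mantel–Haenszel type (Breslow, 1981; Liang, 1987). The second starts from an identity of Satten and Kupper (1993).
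- Removing cell effects by exact moment restrictions is the idea of functional differencing (Bonhomme, 2012).
- Moment matching and polynomial bias correction follow Jiao et al. (2015) and Wu and Yang (2016).
- The real solutions of the likelihood equations were described by Varchenko (1995) and Hoşten and Sullivant (2010). To our knowledge, their effect on rates of estimation has not been noticed.

Section 2 gives the model, reviews the existing estimators, and defines ours. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model and Methods

### 2.1 Logistic Regression Model with Missing Covariates

Let $Y$ be binary and let $X=(X_1,\dots,X_k)$ consist of $k$ blocks of covariates that may be missing. The covariate $Z$ and the surrogate $W$ are always observed. With $H(t)=(1+e^{-t})^{-1}$, assume
$$
P(Y=1\mid X=x,Z=z,W)=H\{\eta(x,z)\},\qquad 
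\eta(x,z)=\beta_0+\sum_{j=1}^k\beta_j^Tx_j+\beta_Z^Tz. \tag{1}
$$
A value $v=(z,w)$ of $V=(Z,W)$ is a *cell*.

The set $R\subseteq\{1,\dots,k\}$ of observed blocks lies in a family $\mathcal R$ that contains the full pattern. Write $\pi_r=P(R=r\mid Y,X,V)$. We consider three mechanisms.

- **(S)** $\pi_r$ depends only on $(Y,V)$, and $\emptyset\in\mathcal R$. With $k=2$ and all four patterns, this is the mechanism of Tran et al. (2023).
- **(M)** $\mathcal R=\{\emptyset,\{1\},\dots,\{1,\dots,k\}\}$, and $\pi_r$ depends on $(Y,V,X_r)$. This is monotone MAR.
- **(G)** $\mathcal R$ is arbitrary, and $\pi_r$ depends on $(Y,V,X_r)$. This is general MAR.

The surrogate cannot be discarded, since it may affect both $X$ and $R$.

We observe $n$ independent copies of $(V,O)$, where $O=(Y,R,X_R)$. Let $n_v$ be the number of records in cell $v$, and let $P_v$ be the probability vector of $O$ given $V=v$. Within a cell, put $f_y(x)=P(Y=y,X=x\mid V=v)$. Then (1) says that $f_1=e^\eta f_0$.

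### 2.2 Review of Weighting and MI Estimation Methods

Semiparametric inverse probability weighting divides each complete-case score by the complete-case frequency in its $(Y,V)$ class. The MI1 and MI2 methods of Lee et al. (2023) draw missing values from donors in that class.

With $K\ge cn$ equally likely cells, a nonvanishing share of the incomplete records has no donor. If such records are dropped and $K/n\to\infty$, all three methods have the same limit as the complete-case estimator, which is inconsistent in general.

MI2 has a further difficulty even with one cell, because it ignores the recipient's observed block. Take dependent binary $X_1,X_2$, constant $\pi_r$, $\beta_1\ne0$ and $\beta_2=0$. At the true $\beta$, the $X_2$ component of its average score tends to
$$(\pi_{\{1\}}+\pi_{\{2\}})\,E\operatorname{Cov}\{X_2,H(\beta_0+\beta_1X_1)\mid Y\}\ne0 .$$
Theorem 2 of Tran et al. (2023) therefore needs an additional assumption. We do not use it.

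### 2.3 Proposed Estimation Method

A *form* is a homogeneous polynomial in the coordinates of $P$. A form $q$ of degree $d$ equals $E_P\psi(O_1,\dots,O_d)$ for a symmetric kernel $\psi$. If $n_v\ge d$, let $\hat q_v$ be the average of $\psi$ over the $d$-subsets of cell $v$. It is unbiased for $q(P_v)$.

Consider (M) first. Call $u=(x_1,\dots,x_j)$ a *history*, and let $u_i$ denote its first $i$ entries. Define the linear forms
$$
\mu_y(u)=P\{Y=y,\ R\supseteq\{1,\dots,j\},\ (X_1,\dots,X_j)=u\},\qquad 
\mu_y(u+)=\sum_x\mu_y(u,x),
$$
and put $T_y=\mu_y(\emptyset)$.

Let $f_y(u)$ be the corresponding margin of $f_y$. Let $c_y(u)$ be the probability that block $j+1$ is observed, given $y$ and $u$. MAR gives
$$
T_y=f_y(\emptyset),\qquad \mu_y(u,x)=c_y(u)f_y(u,x), \tag{2}
$$
and hence
$$
f_y(u)=T_y\prod_{i=1}^j\frac{\mu_y(u_i)}{\mu_y(u_{i-1}+)}. \tag{3}
$$

For a history $u$ of length $k-1$, put $A_y(u)=T_y\prod_{i=1}^{k-1}\mu_y(u_i)\mu_{1-y}(u_{i-1}+)$. Summing over such $u$ and over values $x,x'$ of $X_k$, define
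$$
q^{(1)}=(T_0+T_1)^{2k-2}\sum_{u,x,x'}\mu_1(u,x)\mu_0(u,x')\,(x-x')\,H\{\beta_k^T(x'-x)\},
$$
$$
q^{(2)}=\sum_u\begin{pmatrix}1\\u\\z\end{pmatrix}\Big\{A_1(u)\mu_0(u+)-A_0(u)\sum_xe^{\eta(u,x,z)}\mu_0(u,x)\Big\}.
$$
Both have degree $D=2k$. Let $q$ be the vector obtained by stacking them.

Under (S), regard $X$ as one block that is observed only in complete cases. Then (2) holds with $k=1$, and we use the same formulas with $D=2$.

The proposed estimator $\hat\beta$ minimizes $|U(\beta)|$ over the parameter set, where
$$
U(\beta)=\sum_{v:\,n_v\ge D}n_v\,\hat q_v(\beta).
$$

### 2.4 One-Step Efficient Estimation Method

Using (3), list the rational functions $f_1(x)-e^{\eta(x,z)}f_0(x)$ of $P$, one for each $x$. Under (S), add the differences
$$P(X_r=x_r\mid Y=y,R=r)-P(X_r=x_r\mid Y=y,R\text{ full})$$
for each $y$ and each partial nonempty pattern $r$, omitting one value of $x_r$.

Multiply these functions by positive forms that do not involve $\beta$, so as to obtain a vector $g$ of forms of a common degree $D'$. With $\nabla$ denoting differentiation in $P$, put
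$$
\Gamma=\partial g/\partial\beta^T,\qquad \Omega=\nabla g\,\operatorname{diag}(P)\,\nabla g^T,\qquad L_z(P)=\Gamma^T\Omega^{-1}.
$$
On the set $\Lambda_z$ of admissible cell laws, defined in Section 3, $L_z$ is a function of $P$ alone, because $P$ determines $\eta(\cdot,z)$.

Split the sample into halves $h=1,2$, with cell sizes $n_{vh}$. Let $\hat P_{vh}$ be a point of $\Lambda_z$ nearest to the empirical law of cell $v$ in the *other* half. If that half has no record in $v$, take any point of $\Lambda_z$. Define
$$
\Psi(\beta)=\frac1n\sum_{h}\sum_{v:\,n_{vh}\ge D'}n_{vh}L_z(\hat P_{vh})\,\hat g_{vh}(\beta),\qquad 
\tilde\beta=\hat\beta-\dot\Psi(\hat\beta)^{-1}\Psi(\hat\beta),
$$
where the dot denotes the derivative in $\beta$.

## 3 Asymptotic Results

Fix $0<\epsilon<\min(1/|\mathcal X|,1/|\mathcal R|)$. We use the following conditions.

- **(C1)** $X$ has finite support $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_k$ with each $|\mathcal X_j|\ge2$, and $Z$ has finite support. The vectors $(1,x,z)$ span the parameter space, and $\beta$ lies in a closed cube $B$ centred at $0$.
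- **(C2)** $W$ is countable, $P(Z=z\mid W)\ge\epsilon$ for all $z$, and $P(X=x\mid V)\ge\epsilon$ for all $x$.
- **(C3)** $\pi_r\ge\epsilon$ for all $r\in\mathcal R$.

The probabilities $p_w=P(W=w)$ are unrestricted and may change with $n$. Constants $c,C$ depend on $\epsilon$, $B$, the supports of $X$ and $Z$, and the mechanism. They never depend on $n$ or on the law of $V$.

Let $\mathcal M(\beta,z)$ be the compact set of cell laws allowed by these conditions, and put $\Lambda_z=\bigcup_{\beta\in B}\mathcal M(\beta,z)$. For a given law of $V$, define
$$
\mathrm{Risk}_n=\inf_{\beta^*}\ \sup_{\beta\in B,\ P_v\in\mathcal M(\beta,z)}E|\beta^*-\beta|^2,
\qquad 
m_d=\sum_w np_w\min(1,np_w)^{d-1}.
$$
The infimum is over all estimators, including those that know the law of $V$. For $K$ equally likely values of $W$, $m_d=n\min(1,n/K)^{d-1}$.

**Lemma 1.** *Let $n\ge d$ and $N_z=\sum_w n_{(z,w)}1\{n_{(z,w)}\ge d\}$. Then $cm_d\le EN_z\le Cm_d$ and $\operatorname{Var}N_z\le d^2EN_z$. The constants may depend on $d$.*

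**Lemma 2.** *Let $P(\theta,\delta)$ be positive probability vectors, smooth in $\delta$ near $0$ for each $\theta$. Suppose that every form of degree $d$ that vanishes at all $P(\theta,0)$ also vanishes at all $P(\theta,\delta)$. Then there are finitely many $\theta_l$ and smooth positive weights $a_l(\delta)$, summing to one, such that $\sum_la_l(\delta)P(\theta_l,\delta)^{\otimes d}$ is constant for small $\delta$.*

Under (G), identify an observation $(r,x_r)$ with the set $A\subseteq\mathcal X$ of values compatible with it, and write $f(A)=\sum_{x\in A}f(x)$. For positive numbers $\lambda_A$, consider the likelihood equations
$$
\sum_{A\ni x}\frac{\lambda_A}{f(A)}=1,\qquad x\in\mathcal X. \tag{4}
$$
If $\lambda_A=P_v(y,A)$, then $f_y$ solves (4), because the selection probabilities sum to one. A *chamber* is a connected component of $\{f\in\mathbb R^{\mathcal X}:f(A)\neq0\text{ for all }A\}$.

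**Lemma 3.** *All complex solutions of (4) are real. A chamber contains a solution if and only if $\sum_xf(x)>0$ at every nonzero point of its closure. That solution is unique and is real analytic in $\lambda$.*

Our first result is the exact rate for every distribution of the surrogate.

**Theorem 1.** *Assume (C1)–(C3). Put $D=2$ under (S) and $D=2k$ under (M). For $n\ge D$,*
$$
c\min(1,m_D^{-1})\le\mathrm{Risk}_n\le\sup E|\hat\beta-\beta|^2\le C\min(1,m_D^{-1}).
$$
*The lower bound holds separately for $\beta_0$ and for each coordinate of $\beta_Z$.*

For inference, let $\psi_I$ be the kernel of $q$ evaluated on a $D$-subset $I$ of a cell, and put $\omega_v=n_v/\binom{n_v}{D}$. Define
$$
\hat\Sigma=\sum_{v:\,n_v\ge D}\omega_v^2\sum_{I\cap J\ne\emptyset}\psi_I(\hat\beta)\psi_J(\hat\beta)^T,\qquad 
\hat\Delta=\dot U(\hat\beta)^{-1}\hat\Sigma\,\dot U(\hat\beta)^{-T}.
$$

**Theorem 2.** *In the setting of Theorem 1, take any sequence of distributions whose $\beta$ stays away from the boundary of $B$.*

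*(i) If $m_D\to\infty$, then $\hat\Delta^{-1/2}(\hat\beta-\beta)\to N(0,I)$ in distribution.*

*(ii) If $\sum_w\min(p_w,1/n)\to0$, then $(n\mathcal I_n)^{1/2}(\tilde\beta-\beta)\to N(0,I)$ in distribution, where $\mathcal I_n$ is the semiparametric information for $\beta$. Moreover, $\dot\Psi(\hat\beta)=\mathcal I_n+o_p(1)$.*

Thus Wald intervals are valid whenever uniformly consistent estimation is possible at all. The condition in (ii) holds if $W$ has $o(n)$ values, and also for every fixed countable law.

For general patterns, say that order $d$ *separates* if, whenever $\beta\ne\beta'$, there is a $z$ for which
$$\operatorname{conv}\{P^{\otimes d}:P\in\mathcal M(\beta,z)\}\ \cap\ \operatorname{conv}\{P^{\otimes d}:P\in\mathcal M(\beta',z)\}=\emptyset .$$
If order $d$ separates, then so does every higher order, by marginalization.

**Theorem 3.** *Assume (C1)–(C3) and (G).*

*(i) Some finite order separates. Let $D$ be the smallest such order. Then $\mathrm{Risk}_n\to0$ if and only if $m_D\to\infty$. Moreover, $\mathrm{Risk}_n\le Cm_D^{-\kappa}$ for some $\kappa>0$.*

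*(ii) There are $c,C>0$ such that $\mathrm{Risk}_n\le C/n$ whenever $W$ has at most $cn/\log n$ values.*

The logarithm in part (ii) cannot be removed.

**Theorem 4.** *Assume (C1)–(C3) and (G), with $k=2$ and all four patterns.*

*(i) For every $\iota>0$ there is $c_\iota>0$ such that $\max_w np_w\le c_\iota\log n$ implies*
$$\mathrm{Risk}_n\ge c_\iota\,n^{-1/2-\iota}.$$
*This holds separately for each coefficient of $X$, even when $X_1$ and $X_2$ are binary.*

*(ii) The order in Theorem 3 satisfies $D>\lfloor J/2\rfloor$, where $J=\min(|\mathcal X_1|,|\mathcal X_2|)$.*

## 4 Examples

### 4.1 Equally likely cells

For $K$ equally likely values of $W$, the theorems give the following limits.

| Mechanism | Root-$n$ estimation | Consistent estimation |
|---|---|---|
| (S) | iff $K=O(n)$ | iff $K=o(n^2)$ |
| (M), $k$ stages | iff $K=O(n)$ | iff $K=o(n^{2k/(2k-1)})$ |
| (G), two blocks, four patterns | possible if $K\le cn/\log n$; impossible if $K\ge Cn/\log n$ | iff $K=o(n^{D/(D-1)})$, with $\lfloor J/2\rfloor<D<\infty$ |

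For two blocks of five binary covariates each, the consistency exponents are $2$, $4/3$, and at most $17/16$, respectively.

### 4.2 A closed form

Take one binary $X$ and no $Z$. In a cell, let $n_{yx}$ count the complete cases with values $(y,x)$, and let $t_y$ count all records with $Y=y$. Summing over cells with $n_v\ge2$, the equation $U=0$ gives
$$
e^{\hat\beta_1}=\frac{\sum n_{11}n_{00}/(n_v-1)}{\sum n_{10}n_{01}/(n_v-1)},\qquad 
e^{\hat\beta_0}=\frac{\sum t_1(n_{00}+n_{01})/(n_v-1)}{\sum (t_0-1)(n_{00}+e^{\hat\beta_1}n_{01})/(n_v-1)}.
$$
No term is divided by a number of donors.

### 4.3 A solution with a negative entry

Let $X$ be uniform on $\{00,01,10,11\}$. Let the full pattern, the two partial patterns and the empty pattern have probabilities $1/5$, $1/4$, $1/4$ and $3/10$. Then (4) is solved both by the uniform law and by $(-2,4,4,1)/7$.

A polynomial identity that holds on the model continues to hold at such signed tables. This forces unbiased estimating functions to be flat in certain directions, which is the basis of Theorem 4(i).

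## 5 Conclusion

Donors in every cell are not needed to estimate a logistic regression. Under (S), pairs of records that share a cell give the optimal rate and valid intervals. Each further stage of monotone missingness requires exactly two more records per cell. When two covariates are missing separately and each may govern the absence of the other, cells of bounded size still allow a polynomial rate, but the root-$n$ rate requires cells of logarithmic size.

We have not determined the exact value of $D$ under (G), nor the exact exponent of the risk in Theorem 4(i). Our constants depend on the number of covariate values, and we have not studied finite-sample performance.

## Appendix

We use two standard facts.

The first is Hoeffding's (1948) decomposition. For a form $q$ of fixed degree with bounded coefficients, $\operatorname{Var}(n_v\hat q_v)\le Cn_v$. If $q(P_v)=0$, then
$$
n_v\hat q_v=\sum_{i\in v}\nabla q(P_v)_{O_i}+r_v,\qquad E|r_v|^2\le C, \tag{5}
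$$
and the two terms are centred and uncorrelated.

The second is Le Cam's bound. Suppose two priors fix parameter values at distance $\delta$, and their mixture laws have bounded Kullback–Leibler (KL) divergence. Then the minimax risk is at least $c\delta^2$. It suffices that the divergence be bounded conditionally on $V_1,\dots,V_n$, on an event of probability at least $1/2$.

Throughout, $N=\sum_zN_z$.

### Proof of Lemma 1

We have $EN_z=\sum_w np_{zw}P\{\mathrm{Bin}(n-1,p_{zw})\ge d-1\}$, where $\epsilon p_w\le p_{zw}\le p_w$.

For success probability $p$, a union bound shows that the binomial probability is at most $\min(1,np)^{d-1}$. With $p'=\min(p,1/n)$, it is at least
$$\binom{n-1}{d-1}p'^{\,d-1}(1-p')^{n-d}\ge c(np')^{d-1}.$$

Deleting a record changes $N_z$ by at most $d$, and only if that record is counted in $N_z$. The Efron–Stein inequality gives the variance bound. ∎

### Proof of Lemma 2

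Let $\mathcal S$ be the span of the tensors $P(\theta,0)^{\otimes d}$, and choose a basis $P(\theta_l,0)^{\otimes d}$. By hypothesis, the tensors $P(\theta_l,\delta)^{\otimes d}$ lie in $\mathcal S$, so they form a basis for small $\delta$.

Expand the average of the original basis in this new basis. The coefficients are smooth in $\delta$ and positive near $0$. Adding all entries of the tensors shows that they sum to one. ∎

### Proof of Lemma 3

Multiply (4) by $\operatorname{Im}f(x)$, sum over $x$, and take imaginary parts. This gives
$$\sum_A\lambda_A\{\operatorname{Im}f(A)\}^2/|f(A)|^2=0.$$
All singletons occur among the sets $A$, so $f$ is real.

Real solutions are the critical points of $\ell(f)=\sum_A\lambda_A\log|f(A)|-\sum_xf(x)$. Its Hessian is negative definite on each chamber, and chambers are convex. This gives uniqueness, and the implicit function theorem gives analyticity.

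If the stated condition holds, then $\ell\to-\infty$ at infinity and at the boundary of the chamber, so a maximizer exists. Conversely, let $f$ be a solution and let $f'\neq0$ lie in the closure of its chamber. Then $\sum_xf'(x)=\sum_A\lambda_Af'(A)/f(A)>0$. ∎

### Proof of Theorem 1

**Unbiasedness.** By (2), at the true $\beta$ the coefficient of $x-x'$ in $q^{(1)}$ is, for each $u$, proportional to
$$f_0(u,x)f_0(u,x')\,\frac{e^{\beta_k^T(x+x')}}{e^{\beta_k^Tx}+e^{\beta_k^Tx'}}.$$
This is symmetric in $x$ and $x'$, so $q^{(1)}(P_v)=0$.

By (3), $A_1(u)/A_0(u)=f_1(u)/f_0(u)$. By (2),
$$\sum_xe^{\eta(u,x,z)}\mu_0(u,x)=c_0(u)f_1(u),\qquad \mu_0(u+)=c_0(u)f_0(u).$$
Hence $q^{(2)}(P_v)=0$.

**Upper bound.** By Lemma 1, the event that $cm_D\le N_z\le Cm_D$ for all $z$ has probability at least $1-C/m_D$. Condition on the $V_i$ in this event, and let $\bar U$ be the conditional mean of $U$.

Write $\beta=(\beta_k,\zeta)$. The form $q^{(1)}$ does not involve $\zeta$. Its derivative in $\beta_k$ is minus a combination of the matrices $(x-x')^{\otimes2}$. The derivative of $q^{(2)}$ in $\zeta$ is minus a combination of the matrices $(1,u,z)^{\otimes2}$. All coefficients in these combinations are bounded above and below by positive constants on $B$.

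By (C1), $\dot{\bar U}/N$ is therefore bounded and block triangular, with uniformly negative definite diagonal blocks. Integrating along segments gives
$$
|\bar U^{(1)}(\beta')|\ge cN|\beta_k'-\beta_k|,\qquad 
|\bar U^{(2)}(\beta')|\ge cN|\zeta'-\zeta|-CN|\beta'_k-\beta_k|.
$$
Thus $|\bar U(\beta')|\ge cN|\beta'-\beta|$.

For each $z$, $q$ is a combination of finitely many monomials whose coefficients are smooth in $\beta'$. Hence $E\sup_B|U-\bar U|^2\le CN$, and the same bound holds for the derivatives.

Since $|U(\hat\beta)|\le|U(\beta)|$, we have $|\bar U(\hat\beta)|\le2\sup_B|U-\bar U|$. The conditional risk is therefore at most $C/N$. As $B$ is bounded, the upper bound follows.

**Forms of degree $D-1$ do not detect the intercept.** Fix $z$ and an interior $\beta$ for which $\beta_k^Tx_k$ is not constant.

Use the following linear coordinates for $P$. The first is the pair $T=(T_0,T_1)$. The others are arranged in *groups*. Under (M), the groups are the vectors $\mu_y(u,\cdot)$. Under (S), they are the vectors $P(Y=y,R=r,X_r=\cdot)$ for $r\ne\emptyset$.

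Each group is a linear function of $f_0$ multiplied by its own factor, $c_y(u)$ or $\pi_r(y,v)$. These factors range over an open set, and so does $f_0$ once its normalization is dropped. A form $F$ that vanishes on the model therefore vanishes for all real values of these parameters.

Each group can be rescaled separately. So can $T$, by rescaling $f_0$ and compensating in the factors. It follows that each component of $F$ that is homogeneous in $T$ and in every group also vanishes on the model.

Suppose that such a component has total degree $2k-1$ and degree $e\ge1$ in $T$. Write it as $\sum_jT_1^jT_0^{e-j}F_j$. Together the $F_j$ involve at most $2k-2$ groups, which we call *marked*.

Put $\rho(u)=f_1(u)/f_0(u)$, and parametrize $f_0$ by its successive conditional laws. On a dense set of positive $f_0$, the children of each nonterminal history do not all have the same value of $\rho$. At such a point we prove the following.

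> *Claim.* Let $u$ have length $k-h$, where $h\ge1$. Suppose that at most $2h-2$ groups at $u$ and its descendants are marked. Then $\rho(u)$ can be multiplied by any factor near one, through small changes of the conditional laws at and below $u$, while every marked group there stays fixed up to scale.

We use induction on $h$ and distinguish three cases.

1. *Neither group at $u$ is marked.* Change only $f_0(\cdot\mid u)$. This moves $\rho(u)=\sum_xf_0(x\mid u)\rho(u,x)$ in either direction. This case covers $h=1$, and hence (S).
2. *Both groups at $u$ are marked.* Each child has at most $2h-4$ marks. Multiply all the $\rho(u,x)$ by the same factor and keep $f_0(\cdot\mid u)$. Then $f_1(\cdot\mid u)$ is also unchanged.
3. *Exactly one group at $u$ is marked.* Some child has at most $h-2\le2h-4$ marks. Change its value of $\rho$, and keep the marked conditional law $f_y(\cdot\mid u)$. Under that law, $\rho(u)$ is the arithmetic mean of the $\rho(u,x)$ if $y=0$ and their harmonic mean if $y=1$. In both cases $\rho(u)$ moves strictly monotonically.

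Apply the claim at $u=\emptyset$, and restore the scales of the marked groups through their factors. Then $T_1/T_0$ varies over an interval while all the $F_j$ stay fixed. Hence every $F_j$ vanishes on the model. Consequently $F$ still vanishes after $T_1$ alone is multiplied by $e^\delta$.

That operation replaces $f_1$ by $e^\delta f_1$ and divides the factors with $y=1$ by $e^\delta$. After normalization, it gives a cell law whose intercept is shifted by $\delta$. Lemma 2 thus applies with $d=D-1$, with $\theta$ ranging over the interior nuisance values.

**Lower bound.** Shift one coordinate of $(\beta_0,\beta_Z)$ by $\delta$. In each cell this shifts the intercept by an amount $O(\delta)$ that depends only on $z$. Draw the $P_v$ independently from the priors of Lemma 2, before and after the shift.

Given the $V_i$, cells with $n_v<D$ have the same law under both priors. In any other cell, revealing the index $l$ can only increase the KL divergence, which is then at most $C\delta^2(1+n_v)$. The total divergence is at most $C\delta^2EN\le C\delta^2m_D$. Take $\delta=c\min(1,m_D^{-1/2})$ and apply Le Cam's bound. ∎

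### Proof of Theorem 2

**(i)** Condition on the $V_i$ as in the proof of the upper bound, and put $\Sigma=\operatorname{Var}U(\beta)$. By (5),
$$
\sum_{v:\,n_v\ge D}n_vQ_v\preceq\Sigma\preceq CN\,I,\qquad Q_v=\nabla q\,\operatorname{diag}(P_v)\,\nabla q^T.
$$
Differentiate $q(P_v;\beta)=0$ in $\beta$, holding the covariate law and the selection probabilities fixed. This gives $\dot q=-\nabla q\,\dot P_v$, so $|t^T\dot q|^2\le C\,t^TQ_vt$ for every vector $t$. By the Cauchy–Schwarz inequality,
$$cN^2|t|^2\le|t^T\dot{\bar U}|^2\le CN\,t^T\Sigma t.$$
Hence $\Sigma\succeq cN\,I$.

At most $N^{3/4}$ of the contributing cells have $n_v>N^{1/4}$. In those cells, drop $r_v$ from (5). The error has variance $O(N^{3/4})$. What remains is a sum of independent centred terms, each bounded by $CN^{1/4}$. Lindeberg's theorem gives $\Sigma^{-1/2}U(\beta)\to N(0,I)$.

By the proof of Theorem 1, $\hat\beta-\beta=O_p(N^{-1/2})$ and $\dot U(\hat\beta)=\dot{\bar U}(\beta)+o_p(N)$. An interior minimizer of $|U|$ at which $\dot U$ is invertible is a root of $U$. Therefore
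$$\hat\beta-\beta=-\dot{\bar U}(\beta)^{-1}U(\beta)+o_p(N^{-1/2}).$$

Evaluated at the true $\beta$, $\hat\Sigma$ has mean $\Sigma$, because kernels on disjoint subsets are independent and centred. A record in cell $v$ belongs to $O(n_v^{2D-2})$ overlapping pairs of subsets, and $\omega_v^2=O(n_v^{2-2D})$. Changing one record thus changes $\hat\Sigma$ by $O(1)$, and the entries have variance $O(N)$ by the Efron–Stein inequality.

The same count shows that $\hat\Sigma$ is $CN$-Lipschitz in $\beta$. So $\hat\Sigma=\Sigma+o_p(N)$, which proves (i).

**(ii)** We first compute the information, as in Chamberlain (1987). The functions $f_0,f_1$, the selection probabilities, and, under (S), the added differences form smooth coordinates for positive $P$. So $g=0$ defines the cell model, and $\nabla g$ has full row rank there. By compactness, $\Omega$ is uniformly positive definite and $L_z$ is uniformly continuous.

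A change $t$ in $\beta$ allows exactly those changes $e$ in $P$ that satisfy $\nabla g\,e+\Gamma t=0$ and $\sum_oe_o=0$. Under the first constraint, the Fisher norm $\sum_oe_o^2/P_o$ is minimized by
$$e=-\operatorname{diag}(P)\nabla g^T\Omega^{-1}\Gamma t.$$
This vector also satisfies the second constraint, since $\nabla g\,P=D'g=0$. Hence
$$\mathcal I_n=\sum_vP(V=v)\,\Gamma_v^T\Omega_v^{-1}\Gamma_v.$$
The rows of $\Gamma_v$ include multiples of all the vectors $(1,x,z)$, with multipliers bounded away from zero. So $\mathcal I_n\succeq cI$ by (C1) and (C2).

The hypothesis says that $np_W\to\infty$ in probability. It has three consequences:

- $m_D/n\to1$, so $\hat\beta$ is root-$n$ consistent;
- the expected number of occupied cells is $o(n)$;
- $\sum_vP(V=v)\,E|L_z(\hat P_{vh})-L_z(P_v)|^2\to0$.

Given the $V_i$ and the other half, the terms of one half of $\Psi(\beta)$ are independent and centred. Replacing $L_z(\hat P_{vh})$ by $L_z(P_v)$ therefore causes an error with mean square $o(1/n)$.

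Next apply (5), and add the linear terms of the cells with $n_{vh}<D'$. Each occupied cell contributes an error of variance $O(n^{-2})$. Thus
$$
\Psi(\beta)=\frac1n\sum_{i=1}^nL_{Z_i}(P_{V_i})\nabla g(P_{V_i})_{O_i}+o_p(n^{-1/2}).
$$
The summands are independent, bounded and centred, with covariance $\mathcal I_n$.

The conditional variance of each half of $\dot\Psi(\beta)$ is $O(1/n)$. The same replacements in its conditional mean give $\dot\Psi(\beta)=\mathcal I_n+o_p(1)$. The second derivatives of $\Psi$ are bounded. Hence $\tilde\beta-\beta=-\mathcal I_n^{-1}\Psi(\beta)+o_p(n^{-1/2})$, and (ii) follows. ∎

### Proof of Theorem 3

**Some finite order separates.** For positive $P$, solve (4) with $\lambda=P(y,\cdot)$ for each $y$. By Lemma 3, the pairs of solutions are analytic functions
$$F_l(P)=(f_0^{l},f_1^{l}),\qquad l=1,\dots,S,$$
and $S$ does not depend on $P$. Let $F_1$ be the positive pair.

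As $P$ ranges over the compact set $\bigcup_z\Lambda_z$, the values of $F_1$ and the values of the other $F_l$ form two disjoint compact sets. By the Weierstrass theorem there is a polynomial $b$ such that, for these $P$,
$$b(F_1)\ge S,\qquad |b(F_l)|\le1\quad(l>1).$$

Let $\beta\neq\beta'$. Choose $(x,z)$ at which the two odds $t=e^{\eta(x,z)}$ and $t'=e^{\eta'(x,z)}$ differ. Put $\tau_l=f_1^l(x)/f_0^l(x)$, $a=(t+t')/2$ and $h=(t-t')/2$. Define
$$
\Phi(P)=\prod_{l=1}^S\{h^2+(\tau_l-a)^2\}\ \sum_{l=1}^Sb(F_l)\,\frac{2h(\tau_l-a)}{h^2+(\tau_l-a)^2}.
$$
All the $\tau_l$ are real, so each fraction lies in $[-1,1]$. The first fraction equals $1$ on $\mathcal M(\beta,z)$ and $-1$ on $\mathcal M(\beta',z)$. Hence $\Phi$ is positive on the first set and negative on the second.

Now $\Phi$ is a polynomial in $(a,h)$. Its finitely many coefficients are symmetric rational functions of all the complex solutions $F_l$. The equations have finitely many solutions for a Zariski dense set of $P$, so by elimination each coefficient is a rational function of $P$.

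Write a coefficient in lowest terms. Its denominator has no zero in the positive orthant. Indeed, the function extends holomorphically around each positive point. A zero of the denominator there would force the numerator to vanish on a piece of the same complex hypersurface, giving a common factor.

Multiply $\Phi$ by the squares of all these denominators. This gives a polynomial in $P$ with the same signs, whose degree is bounded independently of $\beta$ and $\beta'$. Homogenizing it with $\sum_oP_o=1$ shows that a finite order separates.

**Upper bound in (i).** Condition on the $V_i$, on the event supplied by Lemma 1 with $d=D$. For each $z$, put
$$G_z=N_z^{-1}\sum_{v=(z,w):\,n_v\ge D}n_vP_v^{\otimes D}.$$
This tensor lies in the convex hull belonging to $(\beta,z)$. Its unbiased estimator $\hat G_z$ has mean squared error at most $C/m_D$.

By Carathéodory's theorem, the admissible pairs $(\beta,G)$, with $G=(G_z)$, form the image of a compact polytope under an analytic map. On this set, $G=G'$ implies $\beta=\beta'$.

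We use the Łojasiewicz inequality (Bierstone and Milman, 1988). If $\phi_1,\phi_2$ are analytic near a compact polytope, and on the polytope $\phi_1=0$ implies $\phi_2=0$, then $|\phi_2|\le C|\phi_1|^\kappa$ there for some $\kappa\in(0,1]$. It gives
$$|\beta-\beta'|^2\le C|G-G'|^{2\kappa}.$$
Estimate $\beta$ from an admissible pair whose tensor part is nearest to $\hat G$. By Jensen's inequality, the risk is at most $Cm_D^{-\kappa}$.

**Lower bound in (i).** Since $m_1=n$, we may assume $D\ge2$. By minimality of $D$, there are $\beta\ne\beta'$ and, for each $z$, priors on the two cell models with equal moments of order $D-1$. Draw the cell laws independently from these priors.

Suppose that $m_D$ is bounded along a subsequence. Then $N\le C$ with probability at least $1/2$. Only the $N$ records in cells of size at least $D$ affect the likelihood ratio. Every outcome of one record has probability at least $c$, so the ratio lies between $c^N$ and $c^{-N}$. Le Cam's bound keeps the risk away from zero.

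**Proof of (ii).** By Lemma 3, $\phi(P)=\log\{f_1^1(x)/f_0^1(x)\}$ is analytic near $\Lambda_z$, and it equals $\eta(x,z)$ on the model. We construct an estimator of $\phi(P)$ from $s\ge2$ records with bias $O(e^{-cs})$ and variance $O(1/s)$.

Let $Q\in\Lambda_z$ be nearest to the empirical law of half of the records, and put $\Delta=|P-Q|$. By Cauchy's estimates, the $j$th Taylor tensor $\phi_j$ of $\phi$ at $Q$ has norm at most $C_0^j$ for $j\ge1$.

Using the other $s'$ records, let $U_j$ be the U-statistic with kernel
$$\phi_j(e_{O_1}-Q,\dots,e_{O_j}-Q),$$
where $e_o$ is a coordinate vector. Put $\hat\phi=\phi(Q)+\sum_{1\le j\le as}U_j$ for a small constant $a$.

Two random $j$-subsets overlap in $r$ records with probability at most $\binom jr(j/s')^r$. Given such an overlap, the product of their kernels has mean at most $C_0^{2j}2^r\Delta^{2(j-r)}$. Therefore
$$E(U_j^2\mid Q)\le C_0^{2j}(\Delta^2+2j/s')^j.$$

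Suppose that $C_0\Delta\le1/4$ and that $a$ is small. Summing the conditional $L^2$ norms gives $E\{(\hat\phi-\phi(P))^2\mid Q\}\le C(\Delta^2+1/s)$. The conditional bias is the Taylor remainder, which is $O(4^{-as})$.

The event $C_0\Delta>1/4$ has probability at most $Ce^{-cs}$, and always $|\hat\phi|\le C^{as+1}$. For small $a$, this event contributes an exponentially small amount to the first two moments. Since $E\Delta^2\le C/s$, the required bias and variance bounds hold.

For each $z$, average these estimators with weights $n_v$ over the cells with $n_v\ge C_1\log n$. For large $C_1$, the bias is $O(1/n)$. The omitted cells contain at most $cC_1n$ records. If $c$ is small, at least $\epsilon n/4$ records remain, with probability $1-O(1/n)$.

On this event every $\eta(x,z)$ is estimated with mean squared error $O(1/n)$. Least squares followed by projection onto $B$ proves (ii). ∎

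### Proof of Theorem 4

View $\mathcal X$ as a table. The sets $A$ are its entries, its rows, its columns, and the whole table.

#### Proof of Theorem 4 (i)

Let $\xi(x)$ be one coordinate of $x$, centred under the uniform law on $\mathcal X$. Consider the path $\eta=\delta\xi(x)$.

Let $\theta=(f,\pi_0,\pi_1)$ range over the affine space defined by $\sum_xf(x)=1$ and $\sum_{A\ni x}\pi_y(A)=1$, with no positivity constraint. Put
$$
P(\theta,\delta)(y,A)=\pi_y(A)\sum_{x\in A}f(x)H\{(2y-1)\delta\xi(x)\}.
$$
Let $\theta^*$ have uniform $f=f^*$ and all $\pi_y(A)=1/4$. A small cube $\Theta$ around $\theta^*$ satisfies (C2) and (C3).

**Signed parameters with the same observed law.** Fix an entry $x$. Consider the chamber in which $f(x)<0$ and all other $f(A)$ are positive. It is nonempty, as we see by taking $f(x)=-1/2$ and all other entries equal to $1$.

On the closure of this chamber the total of $f$ is nonnegative. If the total is zero, then every row sum and every column sum is zero. The rows and columns that avoid $x$ then vanish entirely, and hence so does $f(x)$. By Lemma 3, the chamber contains a solution $f^x$ of (4) with $\lambda_A=f^*(A)/4$.

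Multiplying (4) by $f^x$ and summing shows that $f^x$ has total one. Define $\theta^x$ by $f=f^x$ and $\pi_y(A)=\lambda_A/f^x(A)$. Then
$$P(\theta^x,0)=P(\theta^*,0). \tag{6}$$
By uniqueness and symmetry, $f^x$ is a positive constant on the rest of the row of $x$, and likewise on the rest of its column.

**Their tangent directions.** Consider the vectors $(f(A)e(A))_A$, where $f$ is $f^*$ or one of the $f^x$, and $\sum_{A\ni x'}e(A)=0$ for all $x'$. We claim that their span contains every vector of total zero.

Let $\varphi$ be orthogonal to all of them. For a set $A$ that is not a singleton, take $e=1$ at $A$, $e=-1$ at the singletons in $A$, and $e=0$ elsewhere. This gives
$$\sum_{x'\in A}f(x')\{\varphi(x')-\varphi(A)\}=0.$$
Let $A$ be the row or the column of $x$. Comparing the equations for $f^*$ and $f^x$ gives $\varphi(x)=\varphi(A)$. So $\varphi$ takes a single value on all entries, rows and columns. The equation for $A=\mathcal X$ then shows that $\varphi$ is constant, which proves the claim.

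Since $\xi$ is centred, $\partial_\delta P(\theta^*,0)$ has total zero for each $y$. By the claim, it equals $\mathcal L\{P(\cdot,0)\}$, where $\mathcal L$ is a fixed finite sum of directional derivatives in $\theta$, taken at $\theta^*$ and at the $\theta^x$. By (6) and the product rule, for every $s$,
$$
\partial_\delta P(\theta^*,\delta)^{\otimes s}\big|_{\delta=0}=\mathcal L\{P(\cdot,0)^{\otimes s}\}. \tag{7}
$$

**Two genuine priors.** The entries of $P(\theta,0)^{\otimes s}$ are polynomials of degree at most $2s$ in a fixed number of variables. The coefficients of such a polynomial $F$ are at most $C^s\sup_\Theta|F|$, as its Chebyshev expansion shows. Hence $|\mathcal LF|\le C^s\sup_\Theta|F|$.

By the Hahn–Banach and Riesz theorems, $\mathcal L$ is represented on these polynomials by a signed measure $\sigma^+-\sigma^-$ on $\Theta$. Since $\mathcal L1=0$, both parts have the same mass $a\le C^s$.

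For $0<\delta$ small with $\delta a\le1$, use the following priors on $\theta$:

- $(1-\delta a)\,\mathrm{Dirac}(\theta^*)+\delta\sigma^+$, with $\eta=0$;
- $(1-\delta a)\,\mathrm{Dirac}(\theta^*)+\delta\sigma^-$, with $\eta=\delta\xi$.

By (7), the first-order terms cancel in the difference of the two laws of $s$ records from one cell. Their $\ell_1$ distance is therefore at most $Cs^2(1+a)\delta^2$.

Every outcome has probability at least $c^s$. The chi-squared divergence, and hence the KL divergence, is thus at most $C_1^s\delta^4$, where we take $C_1\ge1$ large enough that $a\le C_1^s$. The same bound holds for fewer than $s$ records, by marginalization.

Draw the cells independently from these priors, and put $\delta=cn^{-1/4}C_1^{-s}$. If no cell has more than $s$ records, the total divergence is at most $nC_1^s\delta^4\le1$.

Let $\mu=\max_wnp_w$. Some cell has more than $s$ records with probability at most
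$$\sum_w\frac{(np_w)^{s+1}}{(s+1)!}\le n(e\mu/s)^s.$$
Take $s=\lceil b\log n\rceil$, where $b>0$ and $2b\log C_1\le\iota$. If $\mu\le be^{-1-2/b}\log n$, this probability is at most $1/n$. Le Cam's bound now gives $\mathrm{Risk}_n\ge cn^{-1/2-\iota}$.

#### Proof of Theorem 4 (ii)

Put $d=\lfloor J/2\rfloor$ and fix $z$. Choose an interior $\beta$ for which $\beta_1^Tx_1$ and $\beta_2^Tx_2$ are both injective. For the entry in row $i$ and column $j$, put
$$h_{ij}=(1-H(\eta_{ij}),\,H(\eta_{ij})).$$
Along any row or column, these vectors are pairwise nonproportional.

Take $\theta=(\alpha_i,\gamma_j)$ near $(1/8,\dots,1/8)$, and use the unnormalized law
$$f_y(i,j)=\frac{e^{y\delta}h_{ij,y}}{\alpha_i+\gamma_j}.$$
Its intercept is $\beta_0+\delta$. Let the probabilities of observing both blocks, only the row, only the column, and neither be
$$
e^{-y\delta}(\alpha_i+\gamma_j),\qquad \tfrac38-e^{-y\delta}\alpha_i,\qquad \tfrac38-e^{-y\delta}\gamma_j,\qquad \tfrac14 .
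$$
After normalization, these laws are admissible for small $\delta$.

The complete-case masses are the constants $h_{ij}$. For each $y$, the mass of the empty pattern is one third of the sum of the other masses. So the observed mass vector is an affine function of the row masses $a_i\in\mathbb R^2$ and the column masses $b_j\in\mathbb R^2$, and this function does not depend on $\delta$. At $\delta=0$,
$$
a_i=\left(\tfrac38-\alpha_i\right)\sum_j\frac{h_{ij}}{\alpha_i+\gamma_j},\qquad 
b_j=\left(\tfrac38-\gamma_j\right)\sum_i\frac{h_{ij}}{\alpha_i+\gamma_j}.
$$
It suffices to show that these functions satisfy no nonzero polynomial relation of degree at most $d$. Lemma 2 then applies for each $z$, so order $d$ does not separate.

Suppose that a relation exists. It holds wherever the functions are defined. Let $F$ be its homogeneous part of highest degree.

Choose pairs $(i_l,j_l)$ with distinct rows and distinct columns, distinct numbers $t_l$, and nonzero numbers $c_l$. Set $\alpha_{i_l}=t_l+\tau/c_l$ and $\gamma_{j_l}=-t_l$. Fix the other parameters so that no other denominator vanishes at $\tau=0$.

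Multiply all the $a_i$ and $b_j$ by $\tau$ and let $\tau\to0$. This shows that $F$ vanishes at the point
$$
a_{i_l}=c_l\left(\tfrac38-t_l\right)h_{i_lj_l},\qquad b_{j_l}=c_l\left(\tfrac38+t_l\right)h_{i_lj_l},
$$
with all other vectors zero. By continuity, this holds for all $t_l$ and $c_l$. Taking $t_l=\pm3/8$, we may place any multiple of $h_{i_lj_l}$ at either member of each pair, and zero at the other.

Choose a nonzero component $F^*$ of $F$ that is homogeneous in each row vector and each column vector. Let it have degree $d_\nu\ge1$ in the rows and columns $\nu$ of a set $\mathcal V$, and degree zero in the others.

Give each $\nu\in\mathcal V$ its own $d_\nu+1$ partners of the opposite kind, outside $\mathcal V$. This is possible because at most $2\sum_\nu d_\nu\le J$ rows, and at most as many columns, are used in total.

Pick one partner for each $\nu$, and extract the coefficient of $\prod_\nu c_\nu^{d_\nu}$. This shows that $F^*$ vanishes at the corresponding vectors $h_{ij}$. A binary form of degree $d_\nu$ that vanishes at $d_\nu+1$ pairwise nonproportional vectors is zero. Applying this to each $\nu$ in turn gives $F^*=0$, a contradiction. ∎
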